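# Feature Recovery without Node Recovery: Sharp Thresholds for Fused Gromov–Wasserstein with Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature-selected Fused Gromov–Wasserstein (fsFGW) distance returns a transport plan together with suppression weights, which are read as an explanation of how two attributed graphs differ. We ask whether the weights can be right when the plan is wrong. In a Gaussian model with $n$ nodes and $d\approx n^\beta$ features, of which an unknown set of $k$ have correlation $\rho$ along a hidden node correspondence, we show that Lasso fsFGW identifies this set at the sharp threshold $k\rho^2=(\sqrt2-\sqrt{1-\beta})^2\log n$. Matching the nodes requires $k\rho^2\ge(2-o(1))\log n$. Between the two thresholds, almost every weight is correct and almost all of the transported mass is misplaced. We also determine the information-theoretic threshold, which fsFGW attains if and only if $\beta=1/2$, and give a polynomial-time estimator built from ordinary transport problems.

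## 1 Introduction

The Gromov–Wasserstein (GW) distance [1] compares objects through their internal geometry, and the Fused Gromov–Wasserstein (FGW) distance [2] adds a cost on node features. Lee, Yu, Li and Clark [3] recently introduced fsFGW, which also optimizes a suppression weight for each feature. They report successful identification of differentiating features on synthetic graphs and interpret the weights on molecules and redistricting plans.

These weights are computed from an alignment, and no recovery guarantee for them is given in [3]. Since high-dimensional alignments are often unreliable, it is natural to ask whether the weights mean anything once the plan is wrong. We answer this in a planted model, with three results.

**(1) A sharp threshold for fsFGW** (Section 3). The weights become correct strictly before any method can match the nodes.

**(2) The information-theoretic threshold** (Section 3). It touches the fsFGW threshold at $d\approx\sqrt n$ and lies below it elsewhere.

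**(3) A polynomial-time estimator** (Section 4). It approaches the fsFGW threshold when the fraction of differentiating features is small.

Section 2 describes the model and earlier work. All proofs are in Appendix A.

## 2 Background and Motivation

### 2.1 fsFGW with Lasso Penalty

Consider two datasets on $n$ uniformly weighted nodes, with structure matrices $\mathbf C^X,\mathbf C^Y$ and features $x_i,y_l\in\mathbb R^d$. We take $q=2$, as in the experiments of [3]. For a coupling $\mathbf T$ of the two uniform measures, let
$$s_r(\mathbf T)=\sum_{i,l}T_{il}|x_{ir}-y_{lr}|^2,\qquad \mathrm{GW}(\mathbf T)=\sum_{i,i',l,l'}|C^X_{ii'}-C^Y_{ll'}|^2\,T_{il}T_{i'l'}.$$
For $\alpha\in[0,1)$ and $\lambda>0$, Lasso fsFGW is
$$\min_{\mathbf T,\ \mathbf w\in[0,1]^d}\ (1-\alpha)\sum_{r}(1-w_r)s_r(\mathbf T)+\alpha\,\mathrm{GW}(\mathbf T)+\lambda\|\mathbf w\|_1. \tag{1}$$
A minimizer $(\hat{\mathbf T},\hat{\mathbf w})$ *retains* the set $\hat S=\{r:\hat w_r=0\}$.

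### 2.2 A Planted Model

Let $S\subset[d]$ be a uniformly random set of $k$ *shared* features, and let $\pi$ be an independent uniform permutation. With independent standard Gaussian vectors $x_i,z_i\in\mathbb R^d$, set
$$y_{\pi(i)}=\rho\,x_i^S+\Sigma_Sz_i .$$
Here $\rho>0$, and $x^S$ is $x$ with its coordinates outside $S$ set to zero. The matrix $\Sigma_S$ is diagonal, with entries $\sqrt{1-\rho^2}$ on $S$ and $1$ elsewhere. Features outside $S$ are *differentiating*. Throughout, $n\to\infty$ and
$$d=n^{\beta+o(1)},\qquad \frac kd\to\kappa,\qquad \frac{k\rho^2}{\log n}\to c,\qquad \beta,\kappa\in(0,1),\quad c\in(0,\infty).$$
An estimator $\hat S$ *recovers* $S$ if $|\hat S\triangle S|/d\to0$ in probability. It *fails* if, for some $\delta>0$, $|\hat S\triangle S|>\delta d$ with probability tending to one (w.h.p.).

In the synthetic data of [3], differentiating features have shifted means and can be found one at a time. Here every marginal is standard normal, and the laws of a single shared and a single differentiating feature are within $\chi^2$-divergence $O(\rho^2)$ [4, 5]. The features must therefore be examined jointly.

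**Earlier work.** With $S$ known, this is the broken sample problem [4], also called Gaussian database alignment. Matching all but $o(n)$ nodes is possible for $c>2$ and impossible for $c<2$ [6, 7]. Detecting that the samples are dependent is possible exactly when $k\rho^2\to\infty$ [5, 8]. Recent work treats detection under a hidden linear map [9] and matching under a hidden rotation [10], and [11] treats matching with deleted columns. We know of no earlier threshold for recovering $S$, by fsFGW or by any other method.

## 3 Recovery Thresholds for the Suppression Weights

Define
$$c_{\rm fs}(\beta)=\big(\sqrt2-\sqrt{1-\beta}\big)^2,\qquad 
c_{\rm it}(\beta)=\begin{cases}\beta,&\beta\le2/3,\\[2pt] 2\big(\sqrt{2-\beta}-\sqrt{1-\beta}\big)^2,&\beta\ge2/3.\end{cases}$$
We allow arbitrary structure matrices, which may even depend on $\pi$, subject to
$$\frac{\alpha}{1-\alpha}\max|C^X_{ii'}-C^Y_{ll'}|^2=o\big(d/\sqrt n\big). \tag{2}$$
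This always holds for $\alpha=0$. When $\beta>1/2$, it holds for every fixed $\alpha<1$ and all structure matrices with entries in $[0,1]$.

**Theorem 1 (fsFGW threshold).** *Assume (2), and let $\lambda_n=(1-\alpha)\big(2-\sqrt{2\log n/k}\big)$.*

1. *If $c>c_{\rm fs}(\beta)$ and $\lambda=\lambda_n$, the set retained by any minimizer of (1) recovers $S$.*
2. *If $c<c_{\rm fs}(\beta)$, there is $\delta>0$ such that w.h.p. $|\hat S\triangle S|>\delta d$ for all $\lambda>0$ and all minimizers simultaneously.*
3. *If $c<2$ and $\lambda=\lambda_n$, the correctly transported mass $\sum_i\hat T_{i\pi(i)}$ tends to $0$ in probability.*

Since $c_{\rm fs}<2$, parts 1 and 3 hold together on a nonempty interval for every $\beta$. Part 2 covers every data-driven choice of $\lambda$, including the quantile rule of [3]. For $\beta\le1/2$, fixed $\alpha<1$ and structure matrices in $[0,1]$, the proof still gives parts 1 and 3 whenever $(\sqrt2-\sqrt\beta)^2<c<2$.

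**Theorem 2 (Information-theoretic threshold).** *If $c>c_{\rm it}(\beta)$, some estimator based on the features recovers $S$. If $c<c_{\rm it}(\beta)$, the mutual information between $S$ and the features is $o(d)$, and every such estimator fails.*

For $\beta\le2/3$ we have $c_{\rm fs}-c_{\rm it}=(\sqrt{2-2\beta}-1)^2$. For $\beta\ge2/3$ the difference is positive, because $\sqrt{1+b^2}<1+(1-2^{-1/2})b$ for $0<b\le3^{-1/2}$. Thus fsFGW is statistically optimal at $\beta=1/2$ and nowhere else.

| $\beta$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Features, best possible | 0.100 | 0.250 | 0.500 | 0.764 | 1.073 |
| Features, fsFGW | 0.217 | 0.301 | 0.500 | 0.836 | 1.206 |
| Nodes | 2 | 2 | 2 | 2 | 2 |

Theorem 1 rests on an estimate of how much a planted matching changes the optimal assignment value when it is too weak to be found. Put
$$\tau=\sqrt{2\log n},\qquad u=\sqrt{c/2},\qquad g(v)=2v-v^2.$$
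For $J\subset[m]$ with $|J|=j\le k$, let $P_J$ be the law of $(x,\rho x^J+\Sigma_Jz)$ on $\mathbb R^m\times\mathbb R^m$. For $n$ independent pairs of this law, define
$$\varphi(m,j)=\mathbb E\max_{\sigma}\sum_i\langle x_i,y_{\sigma(i)}\rangle,\qquad \Delta_m(j)=\frac{\varphi(m,j)-\varphi(m,0)}{\sqrt m},$$
where $\sigma$ ranges over permutations. The notation $\tilde O$ hides powers of $\log n$.

**Proposition 3 (Planted gain).** *Fix $\eta>0$ and $0<v<v'<1$. The following hold uniformly for $\eta d\le m\le d$ and $j,j'\le\min(m,k)$.*

*(a) If $\rho\sqrt j\le v\tau$, then $|\Delta_m(j)|\le n^{g(v)+o(1)}+\tilde O(\sqrt n)$.*

*(b) If $j'-j\ge d^{1/4}$, then $\Delta_m(j')-\Delta_m(j)\ge-\tilde O(\sqrt n)$. If moreover $\rho j/\sqrt m$ and $\rho j'/\sqrt m$ lie in $[v\tau,v'\tau]$, then*
$$\Delta_m(j')-\Delta_m(j)\ge\frac{j'-j}{d}\,n^{g(v)-o(1)}-\tilde O(\sqrt n).$$

Informally, retaining the right features saves $\sqrt d\,n^{g(u)}$ in total cost, while searching over $2^d$ sets saves about $d\sqrt n$ by chance. The two balance when $g(u)=(1+\beta)/2$, that is, when $c=c_{\rm fs}$. The difficulty is that $\varphi/\sqrt m$ has order $n\tau$ and must be compared to precision $n^{1/2+o(1)}$. We obtain this precision from Shapley's complementarity inequality [12] and a multiplicative Gaussian comparison.

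## 4 Subsampling Algorithm

Problem (1) searches over all feature sets. Ordinary transport problems on random sets already recover features without recovering nodes. For $A\subset[d]$, let
$$W(A)=\min_\sigma\sum_i|x_i^A-y^A_{\sigma(i)}|^2 .$$

**Transport step.** Draw $n^3$ independent uniform sets $A$ of size $m$, and compute each $W(A)$ by linear assignment.

**Selection step.** Average the vectors $W(A)\big(\mathbf 1_A-\frac md\mathbf 1\big)$, and retain the features with the $k$ smallest coordinates.

**Theorem 4 (Polynomial time).** *Suppose $c>c_{\rm fs}(\beta)/\kappa$. Choose $m$ so that $m/d\to f\in(0,1)$ and $c_{\rm fs}(\beta)<f\kappa c<2$. Then the subsampling algorithm recovers $S$.*

## 5 Discussion and Conclusions

Suppression weights can be trusted in a regime where the plan that produced them cannot. At $d\approx\sqrt n$, fsFGW needs a quarter of the signal $k\rho^2$ required to match nodes, and no method based on the features needs less. Conversely, correct weights are not evidence of a correct alignment.

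**Limitations.** Theorem 1 concerns global minimizers, and we do not prove that the alternating algorithm of [3] reaches them. The GW term is treated as a bounded perturbation, so the sharp constant for fixed $\alpha>0$ and $\beta\le1/2$ remains open. Exact recovery of $S$, and the removal of the factor $1/\kappa$ in Theorem 4, also remain open.

## Appendix A: Proofs of the Recovery Thresholds

### A.1 Notation and Preliminary Estimates

Except in the converse of Theorem 2, we condition on $S$ and $\pi$ and relabel so that $\pi$ is the identity. Write $\gamma$ for standard Gaussian measure, $Q=P_\emptyset$, and $\mathbb E_J,\mathbb E_Q$ for expectations under $P_J,Q$. Note that $\rho\sqrt k=(u+o(1))\tau$ and $\rho=\tilde O(d^{-1/2})$.

A quantity is *negligible*, written $\nu$, if it is $O(n^{-a})$ for every $a$. Our random variables have polynomially bounded second moments, so negligible events contribute negligibly to expectations. For independent standard Gaussian vectors $\zeta,\zeta'$ and a fixed coordinate set $K$, Bernstein's inequality gives, outside a negligible event,
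$$\big||\zeta^K|^2-|K|\big|+|\langle\zeta^K,\zeta'\rangle|\le\sqrt{|K|}\log^2n. \tag{3}$$
We use this for polynomially many triples $(\zeta,\zeta',K)$ at once.

Let $L_J=dP_J/dQ$. Under $P_J$, the variable $\log L_J$ equals $-\frac j2\log(1-\rho^2)$ plus $\rho/2$ times a difference of two independent $\chi^2_j$ variables. Hence, for each fixed real $a$,
$$\mathbb E_JL_J^a=(1-\rho^2)^{-ja/2}(1-a^2\rho^2)^{-j/2}=\exp\big(\tfrac12j\rho^2a(1+a)+o(1)\big). \tag{4}$$

**Lemma 5 (Leading order).** *Uniformly in $m\le d$ and $j$,*
$$\varphi(m,j)=n\max(\tau\sqrt m,\rho j)+o(n\tau\sqrt d).$$
*The lower bound $n\tau\sqrt m-o(n\tau\sqrt d)$ also holds when each pair has its own set $J_l$.*

*Proof.* Given $x_1$, the products $\langle x_1,y_l\rangle$ are Gaussian with variance at most $|x_1|^2$. Their mean is $\rho|x_1^J|^2$ for $l=1$ and zero otherwise. The Gaussian tail bound gives
$$\mathbb E\Big(\max_l\langle x_1,y_l\rangle-\max(\tau\sqrt m,\rho j)\Big)_+=O(\sqrt d). \tag{5}$$
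Summing over rows proves the upper bound. The identity permutation gives $\varphi\ge n\rho j$.

For the remaining bound we may assume $m\ge d/\log n$. Condition on $x_1,\dots,x_n$ satisfying (3). Then $\sum_l\langle x_{\sigma(l)},y_l\rangle\ge G_\sigma-\tilde O(n)$, where $G_\sigma=\sum_l\langle x_{\sigma(l)},\Sigma_{J_l}z_l\rangle$. Moreover,
$$\mathbb E(G_\sigma-G_{\sigma'})^2\ge(2-o(1))\,m\,\#\{l:\sigma(l)\ne\sigma'(l)\}.$$
By the Sudakov–Fernique inequality, $\mathbb E\max G_\sigma$ is at least $(1-o(1))\sqrt m$ times the expected optimal assignment in an i.i.d. standard Gaussian matrix. Greedy assignment shows that the latter is at least $(1-o(1))n\tau$. ∎

Write $\bar W(A)=\mathbb EW(A)=2n|A|-2\varphi(|A|,|A\cap S|)$.

**Lemma 6 (Concentration).** *We have $\operatorname{Var}W(A)=O(nd)$. There is an absolute constant $C_0$ such that, for any fixed family of at most $e^h$ sets with $h\le d$, w.h.p. every member satisfies*
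$$|W(A)-\bar W(A)|\le C_0\sqrt{nd(h+\log n)}.$$

*Proof.* The function $\sqrt{W(A)}$ is $2$-Lipschitz in the Gaussian variables $(x_i,z_i)_i$, and $\bar W(A)\le2nd$. Apply Gaussian concentration and a union bound. ∎

### A.2 Proof of Proposition 3: Planted Gain

*Step 1: Decompose the effect of one pair.*

Call the $x$-vectors rows and the $y$-vectors columns. Put $\omega(x,y)=\langle x,y\rangle/\sqrt m$ and $\Lambda=\log^3n$. Give each edge the weight $\omega+\Lambda$, and let $V$ be the largest weight of a matching, not necessarily perfect. By (3), outside a negligible event all weights lie in $(0,2\Lambda)$. Optimal matchings then cover the smaller side, and adding a vertex raises $V$ by an amount in $[0,2\Lambda]$.

Take a base system with at most $n$ rows and $n$ columns, of value $V_0$. Add a row $x$, a column $y$, or both, obtaining values $V_x,V_y,V_{xy}$. Let $V^\circ$ be the value with both added but the edge $xy$ forbidden. Define
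$$I=V^\circ-V_x-V_y+V_0,\qquad \Gamma=\omega(x,y)+\Lambda+V_0-V^\circ,\qquad D=\Gamma_+.$$
Then
$$M:=V_{xy}-V_x-V_y+V_0=I+D.$$
We call $I$ the indirect term and $D$ the direct term.

Shapley's theorem [12] states that, in any weighted bipartite graph, the mixed difference of the maximum matching value in one row and one column is nonnegative. Thus $I\ge0$. Also, $D>0$ exactly when every optimal matching uses $xy$.

*Step 2: Compare the indirect term under $P_J$ and $Q$.*

Fix the base, and put $e_l=y_l/\sqrt m$ and $f_i=x_i/\sqrt m$. Assume that these vectors have squared norms in $[\frac34,\frac54]$. Assume also that inner products between distinct $e_l$, and between distinct $f_i$, are at most $\frac14$, and that base weights are at most $2\Lambda$. Our random bases satisfy this outside a negligible event. We claim that
$$\mathbb E_JI\le\tilde O(1)\,\mathbb E_QI+\nu. \tag{6}$$

Let negative subscripts denote deletion from the base, and set
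$$a_l=\langle x,e_l\rangle+\Lambda+V_{-l}-V_0,\qquad b_i=\langle y,f_i\rangle+\Lambda+V_{-i}-V_0,$$
$$M_{il}=V_{-i,-l}-V_{-i}-V_{-l}+V_0\in[0,2\Lambda].$$
An index $0$ stands for being unmatched, with $a_0=b_0=M_{i0}=M_{0l}=0$ and $e_0=f_0=0$. Define the regrets $r_l(x)=\max a-a_l$ and $r'_i(y)=\max b-b_i$. Enumerating the partners of $x$ and $y$ gives
$$I=\max_{i,l}\,(M_{il}-r_l-r_i').$$

Let $t=1/\log n$. We use two facts.

- For $l\ne0$, the shift $x\mapsto x+4te_l$ raises $a_l-a_{l'}$ by at least $2t$ for every $l'\ne l$. The same holds for $y\mapsto y+4tf_i$ and $b$.
- If $|\zeta|\le7t$, then $\gamma(E)\le2\gamma(E+\zeta)+\nu$ for every measurable $E$. Indeed, the density ratio is at least $\frac12$ outside the negligible set $\{\langle\zeta,\cdot\rangle>\frac12\}$.

Let $Z$ be the maximum of $M_{il}-r_l-r_i'$ over the *large* pairs, those with $M_{il}>t$. If there are none, omit the terms involving $Z$ below. We have
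$$I\le\sum_{0<M_{il}\le t}M_{il}\,\mathbf 1[r_l\le t]\,\mathbf 1[r'_i\le t]+2\Lambda\,\mathbf 1[Z\ge0]. \tag{7}$$

**Small pairs.** Gaussian hypercontractivity gives
$$P_J(E\times E')\le(\gamma(E)\gamma(E'))^{1/(1+\rho)}\le2\gamma(E)\gamma(E')+\nu.$$
For the last inequality, distinguish whether the product exceeds $e^{-\log^2n}$. Let $p_l$ and $q_i$ be the probabilities that $l$ and $i$ are the unique maximizers of $a$ and $b$. The two facts give $\gamma(r_l\le t)\le2p_l+\nu$ and $\gamma(r_i'\le t)\le2q_i+\nu$. So the sum in (7) has $P_J$-expectation at most
$$8\sum M_{il}\,p_lq_i+\nu\le8\,\mathbb E_QI+\nu.$$

**Large pairs.** We use a multiplicative form of the soft-max interpolation of [13, 14]. Write
$$Z=\max_{\rm large}(a_l+b_i+M_{il})-\max a-\max b.$$
Replace each maximum by $t^3\log\sum\exp(\cdot/t^3)$, obtaining $\tilde Z$ with $|\tilde Z-Z|=o(t)$. Let $F=\psi((\tilde Z+t/2)/t^3)$, where $\psi(s)=1/(1+e^{-s})$. Then $F\ge\frac12$ when $Z\ge0$, and $F\le\nu$ when $Z<-t$.

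Regard $\tilde Z$ as a function of $(a,b)$. Its gradients in $a$ and in $b$ each have $\ell_1$-norm at most $2$, and $\sum_{i,l}|\partial_{a_l}\partial_{b_i}\tilde Z|\le2t^{-3}$. Since $|\psi'|,|\psi''|\le\psi$,
$$\sum_{i,l}|\partial_{a_l}\partial_{b_i}F|\le6t^{-6}F.$$
Let the correlation on $J$ be $s\in[0,\rho]$. Gaussian interpolation gives
$$\frac{d}{ds}\mathbb EF=\sum_{i,l}\langle e_l^J,f_i\rangle\,\mathbb E\,\partial_{a_l}\partial_{b_i}F\le8t^{-6}\,\mathbb EF.$$
As $\rho t^{-6}\to0$, we obtain $P_J(Z\ge0)\le4Q(Z\ge-t)+\nu$.

Partition $\{Z\ge-t\}$ by the first large pair $(i,l)$ attaining $Z$, and shift that piece by $4t(e_l,f_i)$. On the image, $(i,l)$ is the unique maximizing large pair, so the images are disjoint. Each of its two regrets falls by at least $2t$ or reaches zero. Hence the new value of $I$ is at least $\min(M_{il},Z+2t)\ge t$. Therefore
$$Q(Z\ge-t)\le2Q(I\ge t)+\nu\le2t^{-1}\mathbb E_QI+\nu.$$
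Together with (7), this proves (6).

*Step 3: Interpolate, averaging over spare rows.*

Let $J\subset J'$ have sizes $j,j'$, and let $N=\lceil\sqrt n\rceil$. For $0\le p<n-N$ and $0\le\ell<N$, let the base $B_{p,\ell}$ consist of:

- $p$ pairs of law $P_{J'}$;
- $n-N-1-p$ pairs of law $P_J$;
- $\ell$ spare rows and $N$ spare columns, which are independent standard Gaussian vectors.

Expectations now include the base, and $(x,y)$ is independent of it.

Adding or deleting $O(N)$ vertices changes $\mathbb EV$ by $\tilde O(\sqrt n)$. Change the laws of the $n-N$ pairs from $P_J$ to $P_{J'}$ one at a time. Since the two laws have the same marginals, the terms $V_x,V_y,V_0$ cancel, and
$$\Delta_m(j')-\Delta_m(j)=\frac1N\sum_{p,\ell}\big(\mathbb E_{J'}M_{p,\ell}-\mathbb E_JM_{p,\ell}\big)+\tilde O(\sqrt n).$$
Here subscripts $p,\ell$ indicate the base used.

Let $G_p(\ell)\in[0,3\Lambda]$ be the expected gain from adding an independent column to $B_{p,\ell}$. Then $\mathbb E_QM_{p,\ell}=G_p(\ell+1)-G_p(\ell)$, which telescopes in $\ell$. Since $0\le I\le M$,
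$$\frac1N\sum_{p,\ell}\mathbb E_QI_{p,\ell}\le\frac{3\Lambda n}{N}=\tilde O(\sqrt n).$$
By (6), the same bound holds under $P_J$ and $P_{J'}$. Only the direct terms remain:
$$\Delta_m(j')-\Delta_m(j)=\frac1N\sum_{p,\ell}\big(\mathbb E_{J'}D_{p,\ell}-\mathbb E_JD_{p,\ell}\big)+\tilde O(\sqrt n). \tag{8}$$

*Step 4: Prove (a).*

Apply (8) with $J=\emptyset$ and $\rho\sqrt{j'}\le v\tau$. Under $Q$, the column $y$ is one of $n-p$ exchangeable columns, so $Q(D>0)\le1/(n-p)$. Also $D\le2\Lambda$ outside a negligible event. Thus $\sum_p\mathbb E_QD=\tilde O(1)$.

Hölder's inequality and (4), with $a=1/v-1$, give
$$P_{J'}(D>0)\le(\mathbb E_QL_{J'}^{1/v})^{v}(n-p)^{v-1}\le n^{v-v^2+o(1)}(n-p)^{v-1}.$$
The sum over $p$ is at most $n^{g(v)+o(1)}$. This proves (a).

*Step 5: Reduce (b) to a probability bound.*

Couple $y=\rho x^J+\Sigma_Jz$ with $y'=\rho x^{J'}+\Sigma_{J'}z$. By (3) with $K=J'\setminus J$, replacing $y$ by $y'$ raises $\omega(x,y)$ by $(1+o(1))\rho|K|/\sqrt m$. Every other weight at $y$ changes by $o(\rho|K|/\sqrt m)$. Since $\rho/\sqrt m\gg1/d$,
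$$\mathbb E_{J'}D-\mathbb E_JD\ge\frac{j'-j}{d}\,P_J(D>0)-\nu.$$
With (8), this proves the first assertion of (b). For the second it suffices to show
$$P_J(D_{p,\ell}>0)\ge n^{g(v)-1-o(1)}\qquad(p\le n/10,\ \ell\ge1). \tag{9}$$

*Step 6: Prove (9).*

Fix $0<\varepsilon<(1-v')/2$. Add $(x,y)\sim Q$ to the base, and choose a spare row $x_*$ and a spare column $y_*$. Form an auxiliary system by replacing $y$ and $y_*$ with
$$\tilde y=\rho x_*^J+\Sigma_Jy,\qquad \tilde y_*=\rho x^J+\Sigma_Jy_*.$$
Now $(x,\tilde y_*)$ and $(x_*,\tilde y)$ are two of its exchangeable $P_J$-pairs.

By Lemma 5, an optimal matching of this system has expected total $\omega$ at least $(1-o(1))n\tau$. By (5), its expected total of $(\omega-\tau)_+$ is $O(n)$. Hence, in expectation, all but $o(n)$ of its $n-o(n)$ edges have $\omega\ge(1-\varepsilon)\tau$. By Chebyshev's inequality, the expected number of such edges joining the two members of one pair is $o(n)$. At most $n/5+o(n)$ matched edges touch a vertex outside the $P_J$-pairs. Exchangeability now shows that, with probability at least $1/(2n)$, the edge $x\tilde y$ lies in an optimal matching and has $\omega\ge(1-\varepsilon)\tau$.

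Undo the replacement. By (3), this lowers the weights of $xy_*$ and $x_*y$, neither of which is in that matching. All other weights at $y$ and $y_*$ change by $\tilde O(d^{-1/2})$. So the event
$$E=\{\Gamma\ge-\tfrac14,\ \omega(x,y)\ge(1-2\varepsilon)\tau,\ \text{and the bounds (3) hold}\}$$
has probability at least $1/(3n)$.

Put $\theta=\rho j/\sqrt m\in[v\tau,v'\tau]$. Given the base and $x$, map $y$ to $z=y-(\theta-1)x/\sqrt m$, and let $y^+=\rho x^J+\Sigma_Jz$. On $E$, replacing $y$ by $y^+$ raises $\omega(x,y)$ by $1+o(1)$ and changes the other weights at $y$ by $o(1)$. Thus $D(x,y^+)>0$. The Gaussian measure of the shifted event gives
$$P_J(D>0)\ge\mathbb E_Q\Big[\mathbf 1_E\exp\Big((\theta-1)\omega(x,y)-\frac{(\theta-1)^2|x|^2}{2m}\Big)\Big]\ge n^{g(v)-1-4\varepsilon-o(1)}.$$
Since $\varepsilon$ can be arbitrarily small, (9) follows. ∎

### A.3 Proof of Theorem 1: fsFGW Threshold

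Objective (1) is affine in $\mathbf w$, so replacing $\hat{\mathbf w}$ by the indicator of $\hat S^c$ preserves optimality. Put $\lambda'=\lambda/(1-\alpha)$ and $\hat W=n\sum_{r\in\hat S}s_r(\hat{\mathbf T})$. By Birkhoff's theorem, $\hat W\ge W(\hat S)$. By (2), there is $\xi=o(d\sqrt n)$ such that
$$\hat W-n\lambda'|\hat S|\le W(A)-n\lambda'|A|+\xi\qquad\text{for all }A. \tag{10}$$
By Lemma 6, w.h.p. $W(A)=\bar W(A)+O(d\sqrt n)$ for all $A$.

**Part 1.** Let $\lambda'=2-\tau/\sqrt k$, and write $a=|A|/k$ and $b=|A\cap S|/k$. Lemma 5 gives, uniformly in $A$,
$$W(A)-n\lambda'|A|=n\tau\sqrt k\,\big[a-2\max(\sqrt a,ub)+o(1)\big].$$

Suppose $u>1$. At $A=S$ the bracket tends to $1-2u<-1$. In general $a-2\sqrt a\ge-1$, and
$$a-2ub=1-2u+(a-b)+(2u-1)(1-b).$$
So (10) forces $a,b\to1$ at $A=\hat S$, which is recovery.

Suppose $u\le1$. Then $ub\le\sqrt a$, and the bracket is $(\sqrt a-1)^2-1+o(1)$. Hence
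$$m:=|\hat S|=(1+o(1))k. \tag{11}$$
Take $\delta>0$ so small that $v=(1-3\delta)u$ satisfies $g(v)>(1+\beta)/2$. Suppose that $|\hat S\cap S|\le(1-3\delta)k$. Apply Proposition 3(b) along
$$|\hat S\cap S|\ <\ \lfloor(1-2\delta)k\rfloor\ <\ \lfloor(1-\delta)k\rfloor\ <\ \min(m,k),$$
using its second assertion on the middle step. For a set $A$ of size $m$ nested with $S$, we get
$$\bar W(\hat S)-\bar W(A)\ge\sqrt d\,n^{g(v)-o(1)}\gg d\sqrt n.$$
This contradicts (10). Since $\delta$ can be arbitrarily small, $\hat S$ recovers $S$.

**Part 2.** Choose $v\in(u,1)$ with $g(v)<(1+\beta)/2$. Put $\mathcal I=[k/2,(k+d)/2]$ and $\bar W_m=2nm-2\varphi(m,0)$. By Proposition 3(a), every set of size $m\in\mathcal I$ has $\bar W(A)=\bar W_m+o(d\sqrt n)$.

For small $\delta$, the sets with $|A\triangle S|\le\delta d$ have sizes in $\mathcal I$. There are at most $e^{h(\delta)d}$ of them, where $h$ is the binary entropy. By Lemma 6, w.h.p. all of them satisfy
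$$W(A)\ge\bar W_{|A|}-2C_0\sqrt{h(\delta)}\,d\sqrt n.$$
It suffices to find, for every $m\in\mathcal I$, a set $A_m$ of size $m$ with
$$W(A_m)\le\bar W_m-c_0\,d\sqrt n, \tag{12}$$
where $c_0>0$ depends only on $\kappa$. For small $\delta$, inequality (10) with $A=A_{|\hat S|}$ then excludes $|\hat S\triangle S|\le\delta d$, whatever $\lambda$ is.

Write $(x_{ir})_{i\le n}=R_rU_r$, where $R_r$ is the norm and $U_r$ is the independent direction. Let $A_m$ consist of the $m$ features with the smallest $R_r$. Replace $R$ by an independent copy $R'$, keeping $U$ and $z$. This yields a copy of the data that is independent of all the $A_m$. By Lemma 6, its costs satisfy $W'(A_m)=\bar W_m+o(d\sqrt n)$ w.h.p.

Outside a negligible event, $|R_r-R_r'|=\tilde O(1)$, $R_r=O(\sqrt n)$ and $|U_{ir}|=\tilde O(n^{-1/2})$. Between the two datasets, $\langle x_i^{A_m},y_l\rangle$ changes by
$$\rho\sum_{r\in A_m\cap S}(R_r^2-R_r'^2)U_{ir}U_{lr}+\sum_{r\in A_m}(R_r-R'_r)U_{ir}(\Sigma_Sz_l)_r.$$
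Both terms are $\tilde O(\sqrt{d/n})$, the second because it is conditionally Gaussian with variance $\tilde O(d/n)$. Each $\sum_ly_{lr}^2$ changes by $\tilde O(\rho\sqrt n)$. Finally, $\sum_{r\in A_m}(R_r'^2-n)=\tilde O(\sqrt{nd})$. Consequently,
$$W(A_m)-W'(A_m)=\sum_{r\in A_m}(R_r^2-n)+\tilde O(\sqrt{nd}).$$
The variables $(R_r^2-n)/\sqrt{2n}$ are i.i.d., have variance one and are asymptotically standard normal. Their empirical law therefore converges in probability to the normal law in the 1-Wasserstein distance. As $m/d$ stays away from $0$ and $1$, the sum of the $m$ smallest is w.h.p. at most $-c_0d$, uniformly in $m\in\mathcal I$. This proves (12).

**Part 3.** Here $u<1$, so (11) holds. Put $\theta=(1-u)\tau\sqrt k$ and
$$W^+(A)=\min_\sigma\Big[\sum_i|x_i^A-y^A_{\sigma(i)}|^2+2\theta\,\#\{i:\sigma(i)\ne i\}\Big].$$
The proof of Lemma 6 applies to $W^+$. The penalty amounts to adding $2\theta n$ to the cost and $\theta$ to each $\langle x_i,y_i\rangle$. The proof of (5) applies with $\rho j+\theta\le(1+o(1))\tau\sqrt k$ in place of $\rho j$. So w.h.p.
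$$W^+(A)\ge W(A)+2\theta n-o(n\tau\sqrt d)$$
uniformly over $|A|=(1+o(1))k$. On the other hand, Birkhoff's theorem and (10) give
$$W^+(\hat S)\le\hat W+2\theta n(1-\operatorname{tr}\hat{\mathbf T})\le W(\hat S)+\xi+2\theta n(1-\operatorname{tr}\hat{\mathbf T}).$$
Hence $\operatorname{tr}\hat{\mathbf T}\to0$. ∎

For fixed $\alpha$ and structure matrices in $[0,1]$, inequality (10) holds with $\xi=O(n)$. Parts 1 and 3 then need only the additional condition $g(u)>1-\beta/2$ when $u<1$. This is the extension stated after Theorem 1.

### A.4 Proof of Theorem 2: Information-Theoretic Threshold

Theorem 1 with $\alpha=0$ covers $c\ge2$, so assume $u<1$.

Suppose $\rho\sqrt j/\tau\to v\in(0,1)$. By (4) and the Gärtner–Ellis theorem, $\log L_J/\log n$ satisfies under $P_J$ a large deviation principle at speed $\log n$, with rate $(s-v^2)^2/(4v^2)$. Varadhan's lemma, applied to $\min(s,1)$ and to $\min(s,2-s)$, gives
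$$\mathbb E_J\min(L_J,n)=n^{\Psi(v)+o(1)},\qquad \mathbb E_Q\min(L_J,n)^2=n^{\Psi(v)+o(1)}, \tag{13}$$
where
$$\Psi(v)=\begin{cases}2v^2,&v^2\le1/3,\\ 1-(1-v^2)^2/(4v^2),&v^2\ge1/3.\end{cases}$$
The function $\Psi$ is strictly increasing, and $\Psi(u)=\beta$ exactly when $c=c_{\rm it}(\beta)$.

**Achievability.** Assume $\Psi(u)>\beta$. Let $p_A(y)=\frac1n\sum_iL_A(x_i,y)$, a density with respect to $\gamma$. Choose the $k$-set $A$ maximizing $\prod_lp_A(y_l)$.

Write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\gamma)}$. We use the classical Hellinger testing argument [15]. Given the $x_i$, Markov's inequality and the AM–GM inequality bound the probability that $A$ scores at least as well as $S$ by
$$\prod_i\int L_S(x_i,y)\sqrt{p_A/p_S}\,d\gamma\le\Big(\int\sqrt{p_Ap_S}\,d\gamma\Big)^n\le e^{-nH(p_A,p_S)^2/2}. \tag{14}$$
Put $H_J=\sqrt n\,H(p_J,1)$. Marginalizing to the coordinates in $S$ and using the triangle inequality gives $\sqrt n\,H(p_A,p_S)\ge H_S-H_{A\cap S}$.

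We claim that
$$\tfrac18\big(\mathbb E_Q\min(L_J,n)^2-1\big)\le\mathbb EH_J^2\le4\,\mathbb E_J\min(L_J,n). \tag{15}$$
Fix $y$, so that $p_J$ is the average of i.i.d. variables $L_1,\dots,L_n$ of mean one.

For the upper bound, write $p_J-1=B_1+B_2$, the centered averages of $L_i\mathbf 1[L_i\le n]$ and $L_i\mathbf 1[L_i>n]$. Then
$$(\sqrt{p_J}-1)^2\le\min\big((p_J-1)^2,|p_J-1|\big)\le4B_1^2+2|B_2|,$$
and we take expectations.

For the lower bound, let $\chi(s)=\mathbb E[\sqrt{p_J}\mid L_1=s]$. It is increasing, and Jensen's inequality gives $\chi'\ge1/(\sqrt8\,n)$ on $[0,n]$. Projecting onto functions of single variables gives
$$\mathbb E(\sqrt{p_J}-1)^2\ge\operatorname{Var}\sqrt{p_J}\ge n\operatorname{Var}\chi(L_1)\ge\frac{\operatorname{Var}\min(L_1,n)}{8n}.$$
Integrating over $y$ proves (15).

By joint convexity of $H^2$ and the Hellinger formula for Gaussian shifts, $H_J$ is $\rho$-Lipschitz in $(x_i)_i$. So w.h.p. $H_J=(\mathbb EH_J^2)^{1/2}+O(\tau)$ for all $J$ at once. Also, $H_J$ increases with $J$, again by marginalization.

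Fix $\delta>0$. By (13) and (15), w.h.p. every $A$ with $|A\cap S|\le(1-\delta)k$ has $nH(p_A,p_S)^2\ge n^{\Psi(u)-o(1)}\gg d$. A union bound in (14) proves recovery.

**Converse.** Assume $\Psi(u)<\beta$. The mutual information is at most the Kullback–Leibler divergence from $Q^{\otimes n}$ of the law of the features given $S$, with $\pi$ random. Let
$$L=L_S,\qquad L_0=L\,\mathbf 1[L\le n],\qquad \eta=P_S(L>n).$$
By (13), $n\eta+\mathbb E_QL_0^2=n^{\Psi(u)+o(1)}$. In particular, $\eta\to0$.

By convexity of the divergence, we may condition on the set of index pairs $(i,\pi(i))$ with $L>n$. These pairs contribute, on average,
$$n\,\mathbb E_S\big[\mathbf 1[L>n]\log(L/\eta)\big]=\tilde O(n\eta+1),$$
since $\log L\le\log^3n$ outside a negligible event. The remaining $n'$ pairs have density
$$(1-\eta)^{-n'}\frac1{n'!}\sum_\sigma\prod_iL_0(x_i,y_{\sigma(i)}),$$
and their divergence is at most the logarithm of its second moment.

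We compute this moment as in [4, 5]. Let $\mu_0\ge\mu_1\ge\cdots$ be the singular values of the kernel $L_0$ on $L^2(\gamma)$. Apart from the factor $(1-\eta)^{-2n'}$, the second moment is the average over permutations of $\prod_{\text{cycles }C}\sum_i\mu_i^{2|C|}$. By the cycle index formula, this is the coefficient of $s^{n'}$ in $\prod_i(1-s\mu_i^2)^{-1}$.

Since $0\le L_0\le L$, we have $\mu_0\le1$. To bound $\mu_1$, take unit vectors $f,f'\in L^2(\gamma)$ and split each according to whether its absolute value exceeds $B=\eta^{-1/3}$. The maximal correlation of $P_S$ is $\rho$, so
$$\mathbb E_S\big[\mathbf 1[L>n]\,|f(x)f'(y)|\big]\le B^2\eta+2(B^{-1}+\rho)=o(1).$$
Thus $\|L-L_0\|_{\rm op}=o(1)$, and $\mu_1\le\rho+o(1)$. The coefficient is therefore at most
$$\prod_{i\ge1}(1-\mu_i^2)^{-1}\le\exp(2\,\mathbb E_QL_0^2).$$

Altogether, the mutual information is at most $n^{\Psi(u)+o(1)}=o(d)$. For small $\delta$, Fano's inequality gives
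$$\mathbb P(|\hat S\triangle S|\le\delta d)\le\frac{o(d)}{\log\binom dk-h(\delta)d}\to0. \qquad ∎$$

### A.5 Proof of Theorem 4: Polynomial Time

Let $\hat\zeta$ be the computed average. For a uniform $m$-set $A$, let $\bar\zeta=\mathbb E_A[\bar W(A)(\mathbf 1_A-\frac md\mathbf 1)]$.

*Step 1: Bound the noise.* The covariance matrix of $\mathbf 1_A$ has operator norm at most one. Replacing $\bar W$ by $W$ therefore moves $\bar\zeta$ by a vector of squared norm at most $\mathbb E_A(W-\bar W)^2$, which has mean $O(nd)$ by Lemma 6. The sampling error has mean square $O(n^2d^3/n^3)=O(nd)$. Hence $\mathbb E|\hat\zeta-\bar\zeta|^2=O(nd)$.

*Step 2: Bound the signal.* The vector $\bar\zeta$ is constant on $S$, constant on $S^c$, and sums to zero. With $j=|A\cap S|$ and $\bar j=mk/d$,
$$\sum_{r\in S}\bar\zeta_r=-2\sqrt m\;\mathbb E(j-\bar j)_+\;\mathbb E[\Delta_m(j_+)-\Delta_m(j_-)],$$
where $j_\pm$ has the law of $j$ reweighted by $(j-\bar j)_\pm$.

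By the hypergeometric central limit theorem, $\mathbb E(j-\bar j)_+\asymp\sqrt d$. For suitable constants $c_1,c_2>0$, each of $j_+-\bar j$ and $\bar j-j_-$ lies in $[c_1\sqrt d,c_2\sqrt d]$ with probability at least $3/4$. Couple $j_+$ and $j_-$ so that the two exceptional events are disjoint. Then $j_+-j_-\ge c_1\sqrt d$ always, and both lie in their windows with probability at least $1/2$.

In those windows, $\rho j_\pm/(\tau\sqrt m)\to\sqrt{f\kappa c/2}<1$. Choose $v$ below this limit with $g(v)>(1+\beta)/2$. Proposition 3(b) gives
$$\mathbb E[\Delta_m(j_+)-\Delta_m(j_-)]\ge d^{-1/2}n^{g(v)-o(1)}-\tilde O(\sqrt n),$$
and the first term dominates. So $\bar\zeta$ is smaller on $S$ than on $S^c$, by a gap of at least $d^{-1/2}n^{g(v)-o(1)}$.

*Step 3: Combine the bounds.* The expected number of coordinates whose error is at least half this gap is at most $nd^2\,n^{-2g(v)+o(1)}=o(d)$. Among the other coordinates, every shared feature ranks below every differentiating one. The $k$ smallest coordinates of $\hat\zeta$ therefore recover $S$. ∎
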